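# A Pointwise Proof that Adversarial Learning Recovers the Normal-Data Distribution from Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detectors are often trained on data that already contain anomalies. Lv et al. (2024) showed that the normal-data distribution can still be recovered, as the generator minimizing an f-divergence between two suitable mixtures. Their proof reduces the problem to one variable by Jensen's inequality and then differentiates, separately for each of two divergences. We give a proof that avoids both steps. Once a single supporting line is subtracted from $f$, the normal-data distribution minimizes the integrand at every point. The argument takes a few lines, includes uniqueness, and covers every strictly convex $f$ under the exact threshold on the mixing weights. It also yields the two companion theorems on label flipping and incomplete anomaly types, with one constant corrected in the latter.

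## 1. Introduction

A generative model fitted to contaminated data learns the anomalies along with the normal samples, which makes it a poor detector. Lv et al. (2024) counter this by mixing labeled normal samples into the real side of a generative adversarial network (GAN) and labeled anomalies into the generated side. Their main theorem concerns the case where the two classes have disjoint supports and the labeled anomalies carry enough weight. It says that the best generator is then exactly the normal-data distribution.

The usual argument for GANs does not apply here. In general no generator makes the two mixtures equal, so the optimum cannot be recognized by a vanishing divergence. The original proof instead tracks the mass that the generator places on the anomalous region, bounds the divergence in terms of that mass, and shows by calculation that the bound is increasing.

In this paper, we show that the usual argument needs only a small change. The textbook proof that $D_f\ge 0$ subtracts from $f$ its supporting line at $1$. We subtract the supporting line at $r$, the largest density ratio at the claimed optimum. At that optimum the new integrand is zero on the normal region, and on the anomalous region a generator can only increase it. Appendix A contains the complete proof, which uses only elementary facts about convex functions of one variable.

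## 2. Related Work

One line of work studies GANs that are given negative samples. Sinha et al. (2021, Theorem 1) treat a clean dataset and use Jensen's inequality to show that mixing disjointly supported negatives into the generator preserves the optimum. Tian et al. (2023) consider contaminated data under a least-squares objective. They split the space into two regions, apply Jensen's inequality, and optimize over the mass of one region. The proofs of Lv et al. (2024) have the same pattern.

Another line of work minimizes divergences under pointwise bounds on a density. Solutions with clipped likelihood ratios go back to robust testing (Huber, 1965). Fauß & Zoubir (2018) give optimality conditions for general convex functionals under such bounds, and Berta et al. (2026) solve a capped problem on finite alphabets. The closest result is Theorem 1 of Tolstikhin et al. (2017), which finds the best component to add to a fixed mixture for any differentiable $f$. In the notation of Section 3, that component is $(cP-\beta p^-)_+/(1-\beta)$ for a normalizing constant $c$, and it equals $p^+$ under our hypotheses. Thus the optimality of $p^+$ for general differentiable $f$ already follows from their work. Our contribution is the proof, which invokes none of these results.

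The ingredients of that proof are classical. Subtracting the supporting line at $1$ to make $f$ nonnegative and monotone on each side of $1$ is standard; see Tolstikhin et al. (2017, Section 2.1). Absorbing an integral constraint into the integrand and then optimizing pointwise is the multiplier argument of Neyman & Pearson (1933) and Everett (1963).

## 3. Method

### 3.1. Problem Formulation

Let $p^+$ and $p^-$ be the densities of normal and anomalous data, and let $p_{\text{data}}=\pi p^++(1-\pi)p^-$. The generator $p_g$ ranges over all probability distributions. Densities are taken with respect to any measure dominating the distributions being compared, so singular generators are allowed. We write $Supp(p)=\{p>0\}$ and identify densities that agree almost everywhere.

Throughout, $f:(0,\infty)\to\mathbb R$ is strictly convex with $f(1)=0$. This includes the two choices of Lv et al., $f(u)=(u-1)^2$ and $f(u)=-\log u$. The divergence is

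$$D_f(P\|Q)=\int Q\,f(P/Q). \tag{1}$$

We use the standard boundary conventions: $f(0)=\lim_{u\downarrow0}f(u)$, and where $Q=0$ the integrand is $P\cdot\lim_{u\to\infty}f(u)/u$, with $0\cdot\infty=0$.

All mixing weights lie in $[0,1]$. We take the weights $\beta$ and $\gamma$ introduced below to be less than $1$. Otherwise $p_g$ does not appear in the objective and every generator is trivially optimal. Our theorems are numbered as in Lv et al. (2024). Like theirs, they describe the minimizer of the population objective.

### 3.2. Recovering the Normal-data Distribution

The two mixtures to be compared are

$$P=(1-\lambda)p_{\text{data}}+\lambda p^+,\qquad Q=(1-\beta)p_g+\beta p^-. \tag{2}$$

With $b=(1-\lambda)(1-\pi)$, the first one is $P=(1-b)p^++bp^-$.

**Theorem 3.1.** *Suppose that $Supp(p^+)\cap Supp(p^-)=\emptyset$ and $\beta\ge b$. Then $p_g=p^+$ minimizes $D_f(P\|Q)$. It is the only minimizer unless the objective is $+\infty$ for every $p_g$.*

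The exception cannot be removed, and it is implicit in the original statement too. It occurs exactly when $f(0)=\infty$ and $b=0<\beta$.

The idea is easiest to see for $f(u)=(u-1)^2$. Put $r=(1-b)/(1-\beta)\ge1$. Since $P$ and $Q$ both have mass one,

$$D_f(P\|Q)+(r-1)^2=\int Q\,(r-P/Q)^2. \tag{3}$$

Where $p^-=0$, the choice $p_g=p^+$ makes the integrand zero. Where $p^->0$, we have $P/Q\le1\le r$ for every generator. Both factors of the integrand then grow with $p_g$, so the best value is $p_g=0$, which is again $p^+$. Appendix A carries this out for all $f$.

The threshold is exact. If $\beta<b$, the generator $\big((1-b)p^++(b-\beta)p^-\big)/(1-\beta)$ achieves $Q=P$, whereas $p^+$ does not.

### 3.3. Allowing Flipped Labels

To limit overfitting, Lv et al. exchange labels between the two clean datasets with probability $\gamma$. The mixtures become

$$\tilde P=(1-\gamma)P+\gamma p^-,\qquad \tilde Q=(1-\gamma)Q+\gamma p^+. \tag{4}$$

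**Theorem 3.2.** *Suppose that $Supp(p^+)\cap Supp(p^-)=\emptyset$ and $(1-\gamma)\beta\ge(1-\gamma)b+\gamma$. Then $p_g=p^+$ minimizes $D_f(\tilde P\|\tilde Q)$. It is the only minimizer unless the objective is $+\infty$ for every $p_g$.*

The hypothesis $(1-\gamma)\beta>b+\gamma$ of the original statement implies ours. Flipping changes the value of $r$ and leaves the rest of the argument as it was. The details are in Appendix B.

### 3.4. Allowing Unobserved Anomaly Types

Now let $p^-=(1-\alpha)p_u^-+\alpha p_c^-$, where only the anomalies of $p_c^-$ have been collected. The mixtures are

$$\tilde P=(1-\gamma)P+\gamma p_c^-,\qquad \tilde Q=(1-\gamma)\big[(1-\beta)p_g+\beta p_c^-\big]+\gamma p^+. \tag{5}$$

Let $w=(1-\gamma)(1-\beta)$ be the weight of the generator, and set

$$\kappa_1=(1-\gamma)(1-b),\quad \kappa_2=(1-\gamma)b(1-\alpha),\quad \kappa_3=w+\gamma,\quad k=\kappa_1+\kappa_2.$$

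**Theorem 3.3.** *Suppose that $Supp(p^+)\cap Supp(p^-)=\emptyset$, that $Supp(p_c^-)$ meets neither $Supp(p^+)$ nor $Supp(p_u^-)$, and that $k\ge\kappa_3$. Then $D_f(\tilde P\|\tilde Q)$ is minimized by*

$$p^*=\begin{cases}\dfrac{\kappa_1\kappa_3-\gamma k}{wk}\,p^++\dfrac{\kappa_2\kappa_3}{wk}\,p_u^- & \text{if }\kappa_1\kappa_3\ge\gamma k,\\[3mm] p_u^- & \text{otherwise.}\end{cases} \tag{6}$$

*This is the only minimizer unless the objective is $+\infty$ for every $p_g$.*

The first case is the one considered by Lv et al. Their condition $(1-\gamma)(1-\alpha+\beta+\alpha\pi+\alpha\lambda-\alpha\lambda\pi)>1$ is $k>\kappa_3$ written out. The disjointness of $p_c^-$ and $p^+$ follows from their assumptions when $\alpha>0$. We state it explicitly to cover $\alpha=0$.

One constant differs from the original. Lv et al. print $\kappa_1=(1-\gamma)(1-\lambda)\pi+\lambda$, which exceeds the coefficient of $p^+$ in $\tilde P$ by $\gamma\lambda$ and would give $\tilde P$ total mass $1+\gamma\lambda$. The correction changes the answer. For $\gamma=0.1$, $\pi=0.8$ and $\lambda=\beta=\alpha=0.5$, the unique minimizer gives $p_u^-$ weight $11/171$, while the printed constant gives $11/181$. The proof is in Appendix C.

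## 4. Comparison with Existing Proofs

**The Jensen route.** The original proof of Theorem 3.1 occupies equations (20)–(32) of Lv et al. (2024). It introduces the generator's mass $t$ on the anomalous region and applies Jensen's inequality twice. It then differentiates the bound in $t$, determines the sign of the derivative for each of the two functions $f$, and checks that $p^+$ attains the bound. Equations (33)–(47) repeat these steps for flipped labels. Our proof needs none of them and never evaluates the minimum.

**The first-order route.** A shorter existing route is to specialize the general optimality results of Tolstikhin et al. (2017) or Fauß & Zoubir (2018). To make this self-contained, one linearizes the integrand in $Q$ at the candidate optimum. The slope depends on the region, so one must order the slopes, including the limiting slope where $P=0$, to show that the linear term has nonnegative integral. Our gain over this route is smaller than over the first. We use one supporting line for the whole space, and we need neither the convexity of $q\mapsto qf(p/q)$ nor its derivatives. The comparison of slopes is replaced by the fact that a product of two nonnegative factors grows when both factors do. The same comparison handles mass outside both supports and gives uniqueness.

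## 5. Conclusion

We proved the recovery theorem of Lv et al. (2024) by a pointwise comparison of integrands. The proof applies to all strictly convex $f$ and reaches the exact threshold. The versions with flipped labels and unobserved anomaly types follow by changing the point at which the supporting line is taken.

## A. Proof of Theorem 3.1

We state the comparison as a lemma so that it can be reused.

**Lemma A.1.** *Let $P,Q,Q^*$ be probability densities and let $r>0$. Suppose that $P\le rQ^*$ everywhere, and that $Q\ge Q^*$ wherever $P<rQ^*$. Then $D_f(P\|Q)\ge D_f(P\|Q^*)$. If the right side is finite, equality forces $Q=Q^*$.*

*Proof.* Let $su+c$ be a supporting line of $f$ at $r$, and put $h(u)=f(u)-su-c$. By strict convexity, $h$ vanishes at $r$, is positive elsewhere, decreases on $[0,r]$, and satisfies $\lim_{u\to\infty}h(u)/u>0$. Hence $Q\,h(P/Q)\ge0$, with equality exactly where $P=rQ$. This includes the points where $Q=0$.

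Since $Qf(P/Q)=Qh(P/Q)+sP+cQ$, replacing $f$ by $h$ lowers both divergences by the same constant $s+c$. It therefore suffices to show that, at every point,

$$Q\,h(P/Q)\ \ge\ Q^*h(P/Q^*), \tag{7}$$

with strict inequality if $Q\ne Q^*$ and the right side is finite.

- Where $P=rQ^*$, the right side is zero. The left side is positive unless $P=rQ$, that is, unless $Q=Q^*$.
- Where $P<rQ^*$, we have $Q\ge Q^*>0$, so $P/Q\le P/Q^*<r$ and $h(P/Q)\ge h(P/Q^*)>0$. Multiplying by $Q\ge Q^*$ gives (7), with the required strictness. □

*Proof of Theorem 3.1.* Let $Q^*=(1-\beta)p^++\beta p^-$ and $r=(1-b)/(1-\beta)\ge1$. Then

$$rQ^*-P=(r-1)p^-\ge0,\qquad Q-Q^*=(1-\beta)(p_g-p^+).$$

Wherever $P<rQ^*$ we have $p^->0$, hence $p^+=0$, hence $Q\ge Q^*$. So Lemma A.1 applies, and $Q=Q^*$ holds exactly when $p_g=p^+$. □

## B. Proof of Theorem 3.2

*Proof.* Put $\tilde b=(1-\gamma)b+\gamma$ and $\tilde\beta=(1-\gamma)\beta$, so that $\tilde b\le\tilde\beta<1$. Then $\tilde P=(1-\tilde b)p^++\tilde bp^-$, and the value of $\tilde Q$ at $p_g=p^+$ is $Q^*=(1-\tilde\beta)p^++\tilde\beta p^-$. With $r=(1-\tilde b)/(1-\tilde\beta)\ge1$,

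$$rQ^*-\tilde P=(r-1)p^-\ge0,\qquad \tilde Q-Q^*=(1-\gamma)(1-\beta)(p_g-p^+).$$

Since $p^+=0$ wherever $p^->0$, Lemma A.1 gives both claims. □

## C. Proof of Theorem 3.3

*Proof.* Expanding (5) gives

$$\tilde P=\kappa_1p^++\kappa_2p_u^-+(1-k)p_c^-,\qquad \tilde Q=wp_g+\gamma p^++(1-\kappa_3)p_c^-.$$

The function $p^*$ in (6) is a probability density: in the first case its coefficients are nonnegative and sum to $(\kappa_3-\gamma)/w=1$. Let $Q^*$ be the value of $\tilde Q$ at $p_g=p^*$, so that $\tilde Q-Q^*=w(p_g-p^*)$. By Lemma A.1, it suffices to find $r>0$ such that $rQ^*-\tilde P$ is nonnegative and is positive only where $p^*=0$.

If $\kappa_1\kappa_3\ge\gamma k$, take $r=k/\kappa_3\ge1$. Then $Q^*=(\kappa_1p^++\kappa_2p_u^-)/r+(1-\kappa_3)p_c^-$, so

$$rQ^*-\tilde P=(r-1)p_c^-\ge0.$$

Both $p^+$ and $p_u^-$ vanish where $p_c^->0$, and hence so does $p^*$.

Otherwise $\kappa_1w<\gamma\kappa_2$, which forces $\kappa_2>0$ and $\alpha<1$. Take $r=\kappa_2/w$. Then $r\gamma>\kappa_1$, and $r>1$ because $r\kappa_3=\kappa_2+r\gamma>k\ge\kappa_3$. Since also $1-\kappa_3\ge1-k\ge0$, both coefficients in

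$$rQ^*-\tilde P=(r\gamma-\kappa_1)\,p^++\big[r(1-\kappa_3)-(1-k)\big]\,p_c^-$$

are nonnegative. The density $p^*=p_u^-$ vanishes on $Supp(p_c^-)$ by assumption. It vanishes on $Supp(p^+)$ because $\alpha<1$ gives $Supp(p_u^-)\subseteq Supp(p^-)$. □
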